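\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\begin{frontmatter}
\title{Pipelined Gossiping under Exponential Transmission Times: the Efficiency Limit of One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\end{frontmatter}

\noindent
\centerline{\bf Abstract}

\noindent
Gossiping with blocking sends is studied on a crossbar in which packet times are independent and exponential with a common mean, and receivers serve senders in order of arrival. It is proved that no choice of sending orders has efficiency above $1/2+o(1)$, except with probability exponentially small in the number of packets. The bound holds for every fixed program whose blocks of sends and of receives are long on average and in which a block addresses any one destination a bounded number of times. It requires no stationarity and no randomness in the destinations. Pipelined gossiping attains the bound asymptotically over many sessions, and a rearrangement of it does so in a single session. For this model, this answers the question of De~Florio and Blondia whether an optimum exists outside synchronous systems.

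\section{Introduction}
Replicated voting, consensus, and many other distributed computations rest on gossiping, in which each of $n=N+1$ processors delivers a value to every other one. When values are sent directly over a crossbar with blocking primitives, the main freedom left to the designer is the order in which each processor visits its destinations.

De~Florio and Blondia~\cite{DB} showed how much this order matters when every transmission lasts exactly one time step. In their family of algorithms some orders take quadratic time. The pipelined order has efficiency $2/3$ in one session, and efficiency close to $1$ over many sessions. They conjectured that it is the best member of the family, and asked whether an optimum also exists in systems that are not both synchronous and fully connected. The question has a practical side. Brewer and Kuszmaul~\cite{BK} observed on the CM-5 that a conflict-free sequence of shifts degrades as the processors drift apart; see also~\cite{FAV}. One would like to know whether a better order could prevent this loss.

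This work answers both questions when packet times are independent and exponential with a common mean, and a receiver serves waiting senders in order of arrival. Every member of the family then has efficiency at most $1/2+o(1)$ as $N\to\infty$, in any number of sessions. The same holds for a much wider class of programs, defined in Sect.~\ref{model}, and for messages made of any fixed number of packets. The probability of exceeding $1/2+\delta$ is exponentially small in the number of packets. Pipelined gossiping has long-run efficiency exactly $N/(2N-1)$, so it is asymptotically optimal in sustained operation. Within the wider class, the optimal length of a single session is $(4+o(1))N$.

The constant $1/2$ is known in equilibrium. It is the saturation throughput of a large input-queued switch with exponential packet lengths and independent uniform destinations~\cite{Fu,BCG}. The closest earlier result is the product form for queueing networks with fixed routes~\cite{BCMP,Ke}, whose time reversal we borrow. It gives the same constant for periodic routes in steady state, provided that the chain is irreducible and that senders and receivers never trade roles. A gossiping run has none of these properties. It starts in a state chosen to avoid conflicts and never visits a state twice. Approach to equilibrium has been proved for particular geometries, such as long tandems~\cite{MP} and mean-field networks~\cite{RSV}. To our knowledge the bound is new for arbitrary deterministic routes over a finite run.

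Our first step is the entropy method of~\cite{GPV,KOV}. That method normally continues by classifying the invariant measures of a homogeneous system, and here there is no homogeneity. We show instead that two neighbours in a queue either have the same near future or can be exchanged at negligible cost. This suffices to derive the balance equations of an $M/M/1$ queue.

Section~\ref{model} sets up the model. Section~\ref{lower} proves the bound for arbitrary orders, and Sect.~\ref{pipe} analyzes pipelined gossiping. Section~\ref{opt} considers two ways of optimizing further, Sect.~\ref{appl} gives two applications, and Sect.~\ref{end} lists what remains open.

\section{A Formal Model}\label{model}
\begin{defn}[program]
A program gives each of $n$ processors a finite list of instructions. An instruction is either $S_j$, ``send one packet to the other processor $j$'', or $R$, ``receive one packet from any processor''. There are $M\ge1$ sends and $M$ receives in all. The program also fixes, for each $j$, an order on the processors whose first instruction is $S_j$.
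\end{defn}

\begin{defn}[blocks, spread]
Each list is cut into non-empty blocks of consecutive instructions, each made only of sends or only of receives. If there are $\beta$ blocks in all, the mean block length is $2M/\beta$. The program is $k$-spread if no block contains the same instruction $S_j$ more than $k$ times.
\end{defn}

\begin{defn}[run]\label{run}
A processor whose current instruction is $S_j$ stands in the queue of $j$. The initial queues are ordered as the program prescribes. A processor is \emph{open} if its current instruction is $R$, and \emph{busy} if in addition its queue is not empty.

A busy processor $j$ receives a packet from the head $c$ of its queue. This takes an exponential time of mean $1$, independently of everything else. Then $c$ leaves the queue, and both $c$ and $j$ pass to their next instructions. Each of them whose new instruction is a send joins the tail of the corresponding queue, $c$ going first.
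\end{defn}

\begin{defn}[length, efficiency]
The length $\lambda$ is the time at which all lists are exhausted, with $\lambda=\infty$ in case of deadlock. The efficiency is $\varepsilon=2M/(n\lambda)$. We write $T_S$ and $T_R$ for the total time that the processors spend at send and at receive instructions, waiting included. Thus $T_S+T_R\le n\lambda$.
\end{defn}

With unit times in place of exponential ones, $\lambda$ and $\varepsilon$ are the length and efficiency of~\cite{DB}.

\begin{defn}[the family]
In a session of the family of~\emph{\cite{DB}}, processor $i\in\{0,\dots,N\}$ receives $i$ messages, sends one message to each other processor in some order, and then receives $N-i$ messages. A member of the family consists of $m\ge1$ consecutive sessions. The orders may depend on the processor and on the session. Unless stated otherwise, a message is one packet. \emph{Pipelined gossiping} always uses the order $i+1,\dots,N,0,\dots,i-1$.
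\end{defn}

A member has $M=mnN$ and $\beta\le(2m+1)n$. It is therefore $1$-spread, with mean block length at least $2N/3$. If each message consists of between $1$ and $k$ packets, it is $k$-spread and the same lower bound holds.

\section{First Case: Arbitrary Sending Orders}\label{lower}
The main result says that senders and receivers cannot both be spared from waiting:

\begin{thm}\label{main}
Let $k\ge1$, $0<\theta<1$, and $\delta>0$. There are $K,\gamma>0$, depending only on $k,\theta,\delta$, such that every $k$-spread program with mean block length at least $K$ satisfies
\begin{equation}\label{event}
\Pr\bigl[(1-\theta)^2T_S+\theta^2T_R+\delta n\lambda\le M\bigr]\le \exp(-\gamma M).
\end{equation}
\end{thm}

To read this, neglect the term in $\delta$ and optimize over $\theta$. The theorem then says that the mean wait for sending, $T_S/M-1$, and the mean wait for receiving, $T_R/M-1$, have product at least $1$.

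\begin{cor}\label{half}
For every $k\ge1$ and $\delta>0$ there are $K,\gamma>0$ such that every $k$-spread program with mean block length at least $K$ satisfies
\[
\Pr\bigl[\varepsilon\ge\tfrac12+\delta\bigr]\le \exp(-\gamma M).
\]
This applies to every member of the family with $N\ge3K/2$ and at most $k$ packets per message.
\end{cor}
\begin{pf}
If $\varepsilon\ge\frac12+\delta$, then $M\ge\frac14(T_S+T_R)+\frac\delta2n\lambda$. Apply Theorem~\ref{main} with $\theta=\frac12$ and with $\delta/2$ in place of $\delta$.\qed
\end{pf}

Neither hypothesis can be dropped. A processor streaming packets to a single partner has efficiency tending to $1$, and so does a pair that sends packets back and forth.

The rest of this section proves Theorem~\ref{main}. Suppose that it fails for some $k,\theta,\delta$, and let $\ev$ be the event in~(\ref{event}). There is then a sequence of $k$-spread programs along which
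\[
\beta=o(M),\qquad h:=-\log\Pr[\ev]=o(M).
\]
Every $o(\cdot)$ below refers to this sequence, with all other parameters fixed. Constants in $O(\cdot)$ depend only on $\delta$. We shall often use the fact that a non-negative quantity which is at most $O(M/B)+o(M)$ for every fixed integer $B\ge1$ is $o(M)$.

\subsection{The Time Spent in a Configuration}
A \emph{configuration} $x$ specifies how many instructions each processor has completed and, for each $j$, an order on the processors whose current instruction is $S_j$. All such specifications are allowed, whether reachable or not. Let $x_0$ be the initial configuration, and $x_\infty$ the one in which all lists are exhausted. Let $Q_j(x)$ be the length of the queue of $j$, and $Z_j(x)$ the number of processors whose last completed instruction is $S_j$.

A \emph{move} is a pair $(x,j)$ with $j$ busy in $x$. Its result $x^j$ is the configuration reached when $j$ completes its reception. A run is the Markov chain in which every move has rate $1$, and it makes no move twice. \emph{A move is determined by its result and its sender}: the last completed instruction of the sender names $j$, and the step of Definition~\ref{run} can then be undone.

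Let $g(x)$ be the expected time spent in $x$ before $\lambda$, conditionally on $\ev$. For a move $e=(x,j)$ put $g(e)=g(x)$, and let $f(e)$ be the probability that $e$ is made, conditionally on $\ev$. The \emph{mass} of a set of moves is the sum of $g$ over it. On $\ev$ we have $n\lambda\le M/\delta$, so
\[
\sum_e f(e)=M,\qquad \sum_e g(e)\le n\sum_x g(x)\le M/\delta .
\]
Since $\sum_jQ_j(x)\le n$ and $\sum_jZ_j(x)\le n$, we also have
\begin{equation}\label{trunc}
\text{mass of }\{(x,j): Q_j(x)>B\text{ or }Z_j(x)>B\}=O(M/B).
\end{equation}

\begin{lem}\label{tilt}
Let $r\ge0$ be a function on moves that is positive wherever $f$ is. Then
\begin{equation}\label{dv}
\sum_{e:f(e)>0} f(e)\log r(e)\le h+\sum_e g(e)\bigl(r(e)-1\bigr).
\end{equation}
Moreover $\sum_e|f(e)-g(e)|=o(M)$. In particular the set of all moves has mass $M+o(M)$.
\end{lem}
\begin{pf}
Let $X_t$ be the configuration at time $t$. On terminating runs, the chain with rates $r$ has density
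\[
W=\prod_{e\text{ made}}r(e)\cdot\exp\Bigl(-\int_0^\lambda\sum_{j\text{ busy}}\bigl(r(X_t,j)-1\bigr)\,dt\Bigr)
\]
with respect to the original chain. Hence $\Ex[W\mid\ev]\le1/\Pr[\ev]$. Jensen's inequality gives $\Ex[\log W\mid\ev]\le h$, which is~(\ref{dv}).

Now fix $0<t\le1$ and take $\log r=t\,\mathrm{sign}(f-g)$. Then $r-1\le\log r+t^2$, so $\sum_e|f(e)-g(e)|\le h/t+tM/\delta$. As $t$ is arbitrary, the sum is $o(M)$.\qed
\end{pf}

Call a move $(x,j)$ with sender $c$ \emph{regular} if neither $c$ nor $j$ is at the last instruction of a block, and the next destination $j'$ of $c$ is open in $x$. A regular move preserves the set of open processors and leaves $c$ last in the queue of $j'$. Consequently
\[
\Phi(x,j)=(x^j,j')
\]
is an injection from regular moves to moves. Its inverse is the reversed transition of~\cite{Ke}.

\begin{lem}\label{irr}
The irregular moves have mass $I=o(M)$.
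\end{lem}
\begin{pf}
Consider a terminating run. At most $\beta$ of its moves end a block. Any other irregular move brings a sender to the queue of a processor $j'$ that is not open. Since the run terminates, $j'$ has not exhausted its list, so it is in a block of sends.

Nobody leaves the queue of $j'$ during that block. Hence at most $B$ arrivals per block bring the queue to a length of at most $B$. An arrival that brings a queue to a length $q>B$ can be matched with the next departure from that queue at length $q$. This matching is injective, and the departure is a move $(x,j')$ with $Q_{j'}(x)>B$.

By Lemma~\ref{tilt} and~(\ref{trunc}), the sum of $f$ over irregular moves is therefore at most $(B+1)\beta+O(M/B)+o(M)$. So it is $o(M)$, and by Lemma~\ref{tilt} so is $I$.\qed
\end{pf}

The function $g$ is nearly invariant under regular moves:

\begin{lem}\label{inv}
$\Delta:=\sum_{(x,j)\ \mathrm{regular}}|g(x)-g(x^j)|=o(M)$.
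\end{lem}
\begin{pf}
Let $\hat g=g$, except that $\hat g(x_\infty)=g(x_0)$. Take $r(x,j)=\sqrt{\hat g(x^j)/g(x)}$ if $g(x)>0$, and $r(x,j)=1$ otherwise. Every configuration visited with positive conditional probability has $\hat g>0$, so Lemma~\ref{tilt} applies. Conditionally on $\ev$, the product of $r$ along the run telescopes to $1$. The left side of~(\ref{dv}) thus vanishes, and
\[
\sum_{(x,j)}\Bigl(g(x)-\sqrt{g(x)\hat g(x^j)}\Bigr)\le h .
\]

A configuration is the result of at most $n$ moves, so $\sum_{(x,j)}\hat g(x^j)\le2M/\delta$. By the Cauchy--Schwarz inequality, the irregular moves contribute at least $-\sqrt{2IM/\delta}$ to the displayed sum.

A regular move does not lead to $x_\infty$, and it contributes
\[
\tfrac12\bigl(\sqrt{g(x)}-\sqrt{g(x^j)}\bigr)^2+\tfrac12\bigl(g(x)-g(x^j)\bigr).
\]
As $\Phi$ is injective, the sum of $g(x^j)$ over regular moves is at most the mass of all moves. The sum of $g(x)-g(x^j)$ over regular moves is therefore at least $-I$. It follows that
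\[
\sum_{(x,j)\ \mathrm{regular}}\bigl(\sqrt{g(x)}-\sqrt{g(x^j)}\bigr)^2\le2h+I+2\sqrt{2IM/\delta}=o(M).
\]
The same sum with a plus sign between the roots is $O(M)$. The Cauchy--Schwarz inequality completes the proof.\qed
\end{pf}

\subsection{Exchanging Two Senders}
The \emph{route} of a processor that stands in a queue is an infinite word. Its $s$-th letter is the destination of the $s$-th instruction after the current one if that instruction is in the current block, and is $*$ otherwise.

For $\ell\ge0$ and $p\ge1$, let $A(\ell,p)$ be the set of moves $(x,j)$ such that $Q_j(x)>p$ and the routes of the senders in places $p$ and $p+1$ of the queue of $j$ differ within their first $\ell$ letters. Place $1$ is the head. Let $\tilde x$ be $x$ with these two senders exchanged, and put
\[
D(\ell,p)=\sum_{(x,j)\in A(\ell,p)}|g(x)-g(\tilde x)| .
\]
Once two senders part, the system forgets their order. This leads to the following estimate:

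\begin{lem}\label{swap}
For all fixed $\ell$ and $p$, $D(\ell,p)=o(M)$.
\end{lem}
\begin{pf*}{PROOF (by induction)}
We use induction on $\ell$ and, for fixed $\ell$, on $p$. The sets $A(0,p)$ are empty, so let $\ell\ge1$.

A subset of $A(\ell,p)$ that is closed under the exchange contributes at most twice its mass to $D(\ell,p)$. By~(\ref{trunc}) we may therefore discard the moves with $Z_j(x)>B$, at a cost of $O(M/B)$. On the remaining moves the map $(x,j)\mapsto(x^j,j)$ is at most $(B+1)$-to-one, because the sender is one of the $Z_j(x^j)\le B+1$ processors whose last completed instruction is $S_j$.

Suppose first that $p\ge2$. The exchange does not affect the head, so it preserves regularity, and the irregular moves contribute at most $2I$. If $(x,j)$ is regular, then $(x^j,j)\in A(\ell,p-1)$, and its exchange yields $(\tilde x)^j$. Hence
\[
D(\ell,p)\le O(M/B)+2I+2\Delta+(B+1)D(\ell,p-1)=O(M/B)+o(M).
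\]

Now let $p=1$. Call $(x,j)$ doubly regular if both $(x,j)$ and $(x^j,j)$ are regular. This means that the block of $j$ has at least two instructions after the current one, and that each of the two routes begins with an open processor. The property is thus preserved by the exchange. The remaining moves that lack it have mass at most $I+\Delta+(B+1)I=o(M)$, and we discard them too.

For the moves that are left, put $z=(x^j)^j$ and $z'=((\tilde x)^j)^j$. Each of the sums $\sum|g(x)-g(z)|$ and $\sum|g(\tilde x)-g(z')|$ is at most $(B+2)\Delta$. It remains to compare $z$ with $z'$.
\begin{enumerate}
\item If the routes begin with different letters, the senders have joined different queues, and $z=z'$. This includes the case in which one of the letters is $j$.
\item If both routes begin with $j'$, the senders occupy the last two places of the queue of $j'$, in opposite orders in $z$ and $z'$. Their routes now differ within $\ell-1$ letters, so $(z,j')\in A(\ell-1,Q_{j'}(z)-1)$.
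\end{enumerate}
In the second case the map $(x,j)\mapsto(z,j')$ is injective, since those two places identify the senders of the two moves. The terms with $Q_{j'}(z)>B$ contribute $O(M/B)$ by~(\ref{trunc}). Altogether,
\[
D(\ell,1)\le O(M/B)+o(M)+\sum_{p'<B}D(\ell-1,p')=O(M/B)+o(M).
\]
Since $B$ is arbitrary, the induction is complete.\qed
\end{pf*}

\subsection{Local Balance}
Fix an integer $L\ge1$. The \emph{label} of a sender consists of the first $L$ letters of its route. For $j$ open in $x$, define the load
\[
\rho(x,j)=\frac1L\sum_{i\text{ busy in }x}\#\{\text{occurrences of $j$ in the label of the head of queue $i$}\}.
\]
Each busy $i$ contributes between $0$ and $k/L$ to $\rho(x,j)$. For a function $F$ of two variables write
\[
\langle F(Q,\rho)\rangle=\sum_x\ \sum_{j\text{ open in }x}g(x)\,F\bigl(Q_j(x),\rho(x,j)\bigr).
\]
Up to a small error, the pair $(Q,\rho)$ obeys the balance equations of an $M/M/1$ queue with load $\rho$:

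\begin{lem}\label{balance}
Let $F$ take values in $[0,1]$ and be $C$-Lipschitz in its second variable. Then
\[
\bigl|\langle\rho\,F(Q+1,\rho)\rangle-\langle\one_{Q\ge1}F(Q,\rho)\rangle\bigr|\le(2C+1)\frac{kM}L+o(M).
\]
\end{lem}
\begin{pf}
Let $\sigma_p$ be the involution of the set of moves that performs the exchange on $A(L,p)$ and is the identity elsewhere. If $Q_j(x)>p$, it transposes the \emph{labels} in places $p$ and $p+1$, since it acts as the identity only when these labels are equal.

On a move $(x,j)$ with $Q_j(x)=q$, let $\Psi$ apply $\sigma_{q-1},\dots,\sigma_1$ in this order. Then $\Psi$ is a bijection of the set of moves that preserves $q$. It carries the last label of the queue of $j$ to the front, and keeps the order of the other labels. By~(\ref{trunc}),
\[
\sum_e|g(e)-g(\Psi e)|\le\sum_{p<B}D(L,p)+O(M/B)
\]
for every $B$. By Lemma~\ref{swap}, the left side is $o(M)$.

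Put $\Gamma=\Psi\circ\Phi$. This map is injective and is defined on the regular moves. By Lemma~\ref{inv} it satisfies $\sum|g(e)-g(\Gamma e)|=o(M)$. We claim that, for each $1\le s\le L$, the injection $\Gamma^s$ is defined outside a set of mass $o(M)$, and that on its domain
\begin{equation}\label{gam}
\sum|g(e)-g(\Gamma^se)|=o(M).
\end{equation}
Indeed, (\ref{gam}) follows from the triangle inequality and injectivity. The moves on which $\Gamma^s$ is defined but $\Gamma^{s+1}$ is not are mapped by $\Gamma^s$ to irregular moves, so by~(\ref{gam}) their mass is at most $I+o(M)$. This proves the claim. It follows also that the image of $\Gamma^s$ omits only a set of mass $o(M)$.

Consider a move $e=(x,i)$ whose sender has label $w_1\dots w_L$. If $e$ is regular, $\Gamma$ removes this label from the front of queue $i$ and puts a label beginning with $w_2\dots w_L$ at the front of queue $w_1$. All other labels keep their queues and their order, and the set of open processors is unchanged. Each further application of $\Gamma$ removes the label just inserted.

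Hence, if $\Gamma^se=(x',j)$ with $s\le L$, then $j=w_s$, and $j$ is open in $x$. The labels of $x'$ arise from those of $x$ by removing the first label of queue $i$ and putting some label at the front of queue $j$. Only the head labels of these two queues can change, so
\[
|\rho(x',j)-\rho(x,j)|\le2k/L .
\]
Also $Q_j(x')=Q_j(x)+1$ unless $w_s=i$. For a given $e$, this exception occurs for at most $k$ values of $s$.

For a move $(y,j)$ write $F[y,j]=F(Q_j(y),\rho(y,j))$. By the definition of $\rho$,
\[
\langle\rho\,F(Q+1,\rho)\rangle=\frac1L\sum_{s=1}^L\ \sum_{(x,i):\,w_s\text{ open}}g(x)\,F\bigl(Q_{w_s}(x)+1,\rho(x,w_s)\bigr).
\]
By the above, this differs by at most $(2C+1)kM/L+o(M)$ from
\[
\frac1L\sum_{s=1}^L\ \sum_{e\in\mathrm{dom}\,\Gamma^s}g(e)\,F[\Gamma^se].
\]
By~(\ref{gam}) and the bound on the set omitted by the image, each inner sum equals $\sum_eg(e)F[e]+o(M)$. Finally, $\sum_eg(e)F[e]=\langle\one_{Q\ge1}F(Q,\rho)\rangle$.\qed
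\end{pf}

\begin{pf*}{PROOF (of Theorem~\ref{main})}
Let $\bar\rho=\min(\rho,1)$. For integers $q\ge1$ and $s\ge0$, Lemma~\ref{balance} with $F=\one_{Q\ge q}\,\bar\rho^{\,s}$ gives
\[
\langle\one_{Q\ge q}\,\bar\rho^{\,s}\rangle\ge\langle\one_{Q\ge q-1}\,\rho\,\bar\rho^{\,s}\rangle-(2s+1)kM/L-o(M).
\]
Iterating this and using $\rho\ge\bar\rho$, we get
\begin{equation}\label{geom}
\langle\one_{Q\ge q}\rangle\ge\langle\rho\,\bar\rho^{\,q-1}\rangle-q^2kM/L-o(M).
\end{equation}
With $F=1$, Lemmas~\ref{balance} and~\ref{tilt} give $\langle\rho\rangle\ge M-kM/L-o(M)$.

Fix an integer $d\ge(1-\theta)^{-2}$ and put $a_d=(1-\theta)^2\sum_{q=1}^dq\theta^{q-1}$. Then $a_d\le1$, and $a_d\to1$ as $d\to\infty$. For every $\rho\ge0$,
\begin{equation}\label{tangent}
(1-\theta)^2\sum_{q=1}^d\rho\,\bar\rho^{\,q-1}+\theta^2\ge a_d\,\rho .
\end{equation}
For $\rho\ge1$ this follows from the choice of $d$. For $\rho\le1$, sum the tangent inequalities $\rho^q\ge q\theta^{q-1}\rho-(q-1)\theta^q$ and use $(1-\theta)^2\sum_{q\ge1}(q-1)\theta^q=\theta^2$.

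We have $\Ex[T_R\mid\ev]=\langle1\rangle$ and $\Ex[T_S\mid\ev]\ge\langle Q\rangle\ge\sum_{q=1}^d\langle\one_{Q\ge q}\rangle$. By~(\ref{geom}) and~(\ref{tangent}),
\[
\Ex\bigl[(1-\theta)^2T_S+\theta^2T_R\bigm|\ev\bigr]\ge a_dM-(d^3+1)kM/L-o(M).
\]
Choose first $d$ and then $L$ so that $a_d-(d^3+1)k/L\ge1-\delta/2$. Since $\Ex[n\lambda\mid\ev]\ge\sum_eg(e)=M+o(M)$, we obtain
\[
\Ex\bigl[(1-\theta)^2T_S+\theta^2T_R+\delta n\lambda\bigm|\ev\bigr]\ge(1+\delta/2)M-o(M).
\]
This contradicts the definition of $\ev$.\qed
\end{pf*}

\section{Second Case: Pipelined Gossiping}\label{pipe}
We now show that the constant $1/2$ is attained. The tool is the standard correspondence between queues in series and last passage percolation; see, e.g., \cite{GW}.

Give the points of a $u\times v$ rectangle of $\mathbb Z^2$ independent exponential weights of mean $1$, and let $G(u,v)$ be the largest weight of an up-right path in it. Rost's theorem~\cite{Ro} states that $G(su,sv)/s\to(\sqrt u+\sqrt v)^2$ almost surely as $s\to\infty$. Since $G(su,sv)$ dominates a sum of $s$ independent copies of $G(u,v)$,
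\[
\Ex\,G(u,v)\le(\sqrt u+\sqrt v)^2\le2(u+v).
\]
Write each weight as $(X^2+Y^2)/2$, with $X,Y$ independent standard normal variables. Then $\sqrt{G(u,v)}$ is a $2^{-1/2}$-Lipschitz function of these variables. A $C$-Lipschitz function of independent standard normal variables exceeds its mean by $t$ with probability at most $\exp(-t^2/(2C^2))$~\cite{BLM}. Hence, for $t\ge0$,
\begin{equation}\label{lpp}
\Pr\bigl[\sqrt{G(u,v)}>\sqrt{2(u+v)}+t\bigr]\le\exp(-t^2).
\end{equation}

Consider the strip $\mathcal S=\{(a,b)\in\mathbb Z^2:a<b\le a+N\}$. The point $(a,b)$ stands for a packet from processor $a\bmod n$ to processor $b\bmod n$, and its \emph{level} is $a+b$. In increasing order of level, the points that involve processor $a\bmod n$ form the infinite list
\[
\dots,(a-N,a),\dots,(a-1,a),\ (a,a+1),\dots,(a,a+N),\ (a+1,a+n),\dots
\]
Consecutive points differ by $(1,0)$, $(0,1)$, or $(1,1)$.

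Call a finite set $U\subset\mathcal S$ \emph{convex} if it contains every point of $\mathcal S$ that lies coordinatewise between two comparable points of $U$. The program $\Pi(U)$ restricts each list to $U$, and orders the initial queues by level. In particular, $m$ sessions of pipelined gossiping form the program $\Pi(U_m)$, where $U_m=\{(a,b)\in\mathcal S:0\le a<mn\}$.

Although receive instructions accept any sender, the packets of these programs always arrive in the intended order:

\begin{lem}\label{order}
Let $U$ be convex, and weight its points by their transmission times. The length of $\Pi(U)$ is the largest weight of a sequence of points of $U$ in which each point immediately precedes the next in some list. In particular, if the weights are extended independently to $\mathbb Z^2$, the length is at most the largest weight of an up-right path between two points of $U$.
\end{lem}
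\begin{pf}
Consider the execution in which each point starts as soon as its predecessors in its two lists have ended. Its length is as stated. It is the run of Definition~\ref{run} provided that senders join each queue in the order of the receiver's list. Take two successive receives of one processor, both in $U$.

Suppose that they are $(b-1,b)$ and $(b+1,b+n)$. Then $(b,b+1)\in U$. This point follows the first in the list of $b$, and precedes the second in the list of $b+1$. So the second sender arrives after the first has left.

Otherwise they are $(a-1,b)$ and $(a,b)$. In the infinite list of its sender, the first is immediately preceded by $z=(a-1,b-1)$. If $z\notin U$, that sender is in the queue from the start, ahead of the second. If $z\in U$, it joins the queue when $z$ ends, and there are two cases.
\begin{enumerate}
\item If $b-1>a$, the second sender joins when $(a,b-1)\in U$ ends. This point follows $z$ in the list of $b-1$.
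\item If $b-1=a$, the second sender is the receiver of $z$. It joins at the same instant, and Definition~\ref{run} places it behind the first.
\end{enumerate}
In all cases the order is the intended one.\qed
\end{pf}

\begin{prop}\label{pipeprop}
With probability at least $1-1/n$, $m$ sessions of pipelined gossiping have efficiency
\[
\varepsilon\ge\frac m{2m+1}-O\bigl(\sqrt{(\log n)/n}\bigr),
\]
uniformly in $m$. For fixed $N\ge2$ and $m\to\infty$, the efficiency tends in probability to $N/(2N-1)$.
\end{prop}
\begin{pf}
The set $U_m$ lies in an $mn\times(m+1)n$ rectangle. By Lemma~\ref{order} and~(\ref{lpp}), $\sqrt\lambda\le\sqrt{(4m+2)n}+\sqrt{\log n}$ with probability at least $1-1/n$. Since $\varepsilon=2mN/\lambda$, the first claim follows.

For $N\ge2$, each diagonal precedence in $U_m$ is implied by a horizontal and a vertical one. Thus $(a,b)$ waits exactly for those of $(a,b-1)$ and $(a-1,b)$ that lie in $U_m$. Read $(a,b)$ as the $(b-a)$-th jump of particle $a$. We obtain the totally asymmetric exclusion process on $N-1$ sites, initially empty, with entry, exit, and jump rates $1$. The length $\lambda$ is the exit time of the $mn$-th particle.

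On $s$ sites this finite irreducible chain has stationary current $(s+2)/(4s+2)$~\cite{DEHP}. For $s=N-1$ the current is $n/(4N-2)$. The ergodic theorem gives $\lambda/m\to4N-2$.\qed
\end{pf}

Together with Corollary~\ref{half}, this shows that pipelined gossiping is an asymptotically optimal member of the family as $N$ and $m$ tend to infinity, at any relative speed.

\section{Further Optimizations}\label{opt}
\subsection{Starting with a Full Pipeline}
In a single session the pipeline loses time in filling and draining. This loss is avoided by using just one period of the sustained pattern displayed in~\cite{DB}. Let
\[
U_*=\{(a,b)\in\mathcal S:1\le a+b\le2n\}.
\]
This set is convex. It contains one point of each orbit of the translation by $(n,n)$, that is, one packet for each ordered pair of distinct processors. Thus $\Pi(U_*)$ performs one gossiping session. It is $1$-spread and has at most three blocks per processor. It is not in general a member of the family; see Table~\ref{tab}.

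\begin{table}
\begin{center}
\begin{tabular}{c|cccccccccc}
id $\backslash$ level&1&2&3&4&5&6&7&8&9&10\\ \hline
0&$S_1$&$S_2$&$S_3$&$S_4$&$-$&$R_1$&$R_2$&$R_3$&$R_4$&$-$\\
1&$R_0$&$-$&$S_2$&$S_3$&$S_4$&$S_0$&$-$&$R_2$&$R_3$&$R_4$\\
2&$R_4$&$R_0$&$R_1$&$-$&$S_3$&$S_4$&$S_0$&$S_1$&$-$&$R_3$\\
3&$-$&$R_4$&$R_0$&$R_1$&$R_2$&$-$&$S_4$&$S_0$&$S_1$&$S_2$\\
4&$S_2$&$S_3$&$-$&$R_0$&$R_1$&$R_2$&$R_3$&$-$&$S_0$&$S_1$
\end{tabular}
\end{center}
\caption{The program $\Pi(U_*)$ for $N=4$. The subscript of $R$ is the sender that is served, as shown in the proof of Lemma~\ref{order}. A dash is not an instruction.}
\label{tab}
\end{table}

\begin{prop}\label{cut}
With probability at least $1-1/n$, the program $\Pi(U_*)$ has length at most $4N+O(\sqrt{n\log n})$. Conversely, take any sequence of programs that send one packet for each ordered pair of distinct processors and whose mean block length tends to infinity. For every $\delta>0$, their length is at least $(4-\delta)N$ with probability tending to $1$.
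\end{prop}
\begin{pf}
Two comparable points of $U_*$ span a $u\times v$ rectangle with $u+v\le2n+1$, and there are at most $n^4$ such pairs. Apply Lemma~\ref{order}, inequality~(\ref{lpp}) with $t=\sqrt{5\log n}$, and the union bound. The converse is Corollary~\ref{half} with $k=1$, since $\varepsilon=2N/\lambda$.\qed
\end{pf}

\subsection{Choosing the Orders with Hindsight}
The optimizing algorithm of~\cite{DB} computes its orders from the synchronous run-table, so its output is covered by Corollary~\ref{half}. The exponential bound also limits what can be gained from knowing the actual times. Run all programs on the same independent variables, using $\xi_{j,r}$ as the duration of the $r$-th reception of processor $j$.

\begin{prop}\label{library}
Let $k,\delta,K,\gamma$ be as in Corollary~\ref{half}. Fix a library of at most $\exp(\gamma M/2)$ programs, each of them $k$-spread, with $M$ packets and mean block length at least $K$. With probability at least $1-\exp(-\gamma M/2)$, all of them have efficiency below $1/2+\delta$.
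\end{prop}
\begin{pf}
Apply the union bound to Corollary~\ref{half}.\qed
\end{pf}

Thus a scheduler that sees every transmission time in advance, and then selects one such program, needs a number of bits proportional to $M$ to name a program of efficiency $1/2+\delta$. For instance, in gossiping there are only $n!=\exp(o(M))$ ways to renumber the processors, so even the best renumbering in hindsight does not pass the limit.

\section{Applicative Examples}\label{appl}
\subsection{Full-Duplex All-to-All Exchange}
Suppose that each of $n=N+1$ nodes has a sending port and a receiving port that work independently, under the rules of Definition~\ref{run}. Each node sends $k$ packets to every other node, in a fixed order. With unit times, the cyclic order $i+1,\dots,i+N$ completes the exchange in $kN$ steps. Exponential times cost a factor of at least two, asymptotically, whatever the orders:

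\begin{prop}\label{duplex}
For fixed $k$ and $\delta>0$ there is $\gamma>0$ such that, for all large $n$ and every choice of orders, $\lambda\ge(2-\delta)kN$ with probability at least $1-\exp(-\gamma n^2)$. For $k=1$, the cyclic order has $\lambda\le2N+O(\sqrt{n\log n})$ with probability at least $1-1/n$.
\end{prop}
\begin{pf}
Treat the ports as $2n$ processors, each with one block of length $kN$. The program is $k$-spread and has $\varepsilon=kN/\lambda$, so Corollary~\ref{half} gives the first claim.

For the second, represent the $r$-th packet of node $i$ by $(a,b)=(-i,i+r)$, identifying points that differ by a multiple of $(n,-n)$. Consider the execution in which $(a,b)$ waits for $(a,b-1)$ and $(a-1,b)$, when these exist. For $r\ge2$ its sender joins the queue when $(a,b-1)$ ends. The sender of $(a-1,b)$ has joined earlier, either at the start or when $(a-1,b-1)$ ended. So this execution is the run.

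A path from level $1$ to level $N$ spans a $u\times v$ rectangle with $u+v=n$, and no two points of such a rectangle are identified. Hence $\lambda$ is the maximum of at most $n^2$ variables, each distributed as some $G(u,v)$ with $u+v=n$. Apply~(\ref{lpp}) with $t=\sqrt{3\log n}$.\qed
\end{pf}

An undisturbed message of $k$ packets has a duration with relative standard deviation $1/\sqrt k$. However small this is, the factor of two is lost once $n$ is large enough. Here it matters that packets of different messages may interleave at a receiver. This gives a rigorous counterpart, in the present model, to the degradation reported in~\cite{BK}.

\subsection{Job Shops}
Let each of $n$ jobs visit each of $n$ machines once, in an order of its own. Suppose that processing times are independent and exponential of mean $1$, and that machines serve jobs in order of arrival. Regard jobs as senders and machines as receivers. By Corollary~\ref{half}, for every $\delta>0$ there is $\gamma>0$ such that, for large $n$ and any routes, the makespan is at least $(2-\delta)n$ with probability at least $1-\exp(-\gamma n^2)$. The usual bounds, given by the longest job and the most loaded machine, yield only $(1+o(1))n$.

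\section{Conclusions and Future Work}\label{end}
With exponential packet times and service in order of arrival, the best asymptotic efficiency of programs with bounded spread and long blocks is exactly $1/2$. Pipelined gossiping reaches it in sustained operation, and one period of its pattern reaches it in a single session.

Several questions are not settled here.
\begin{itemize}
\item The synchronous conjecture of~\cite{DB} concerns a different model and has not been addressed.
\item For a single session within the original family, we have shown only that the optimal length lies between $(4-o(1))N$ and $(3+2\sqrt2+o(1))N$. The upper bound follows from Lemma~\ref{order} and Rost's theorem applied to $G(n,2n)$.
\item The proof of Theorem~\ref{main} gives no explicit values for $K$ and $\gamma$.
\item The theorem does not cover other laws for the packet times, receives that name their sender, or receivers that choose a sender by looking at its future destinations. Finding the optimum in these cases is left for future work.
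\end{itemize}

\end{document}
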